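\documentclass[a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools,enumerate,cite,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newtheorem{corollary}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal P_2(\R^d)}
\newcommand{\TT}{\mathscr T}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\argmin}{argmin}

\title{Krasnoselskii--Mann Iterations in Wasserstein Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

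\begin{document}
\maketitle

\begin{abstract}
We determine what remains of the Krasnoselskii--Mann theorem for arbitrary nonexpansive mappings with a fixed point on the Wasserstein space over $\R^d$, $d\ge2$. If averages are taken along geodesics, then the residuals always tend to zero, and their exact dimension-free worst-case order is $\sqrt{(\log n)/n}$. Nevertheless, the convergence theorem is false: the iterates can oscillate forever or escape to infinity. We find the sharp condition on the decay of the residuals that forces narrow convergence. If averages are taken as mixtures, then the theorem holds without any further assumption. This gives a class of averaged mappings which is closed under compositions, with no need for common fixed points, and a convergent relaxation of the cyclic proximal point algorithm with constant step sizes.
\end{abstract}

\section{Introduction}
Averaged operators are the common core of splitting algorithms in Hilbert spaces \cite{BC}. An operator is $\alpha$-firmly nonexpansive precisely if it equals $(1-\alpha)\Id+\alpha T$ with a nonexpansive $T$. The Krasnoselskii--Mann theorem \cite{Kra,Mann,Opial} says that its iterates $x_n$ converge weakly to a fixed point whenever there is one. Moreover, the residuals $\|x_n-Tx_n\|$ are $O(n^{-1/2})$. The residual estimate persists in normed spaces \cite{BB,CSV}. Both statements have counterparts in CAT(0) spaces \cite{DP,FC}, and convergence also holds on small sets in CAT($\kappa$) spaces \cite{HFLL}. These results rely on convexity of the distance along the segments used for averaging.

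In the Wasserstein space $\PP$, $d\ge2$, this convexity is missing. B\"erd\"ellima and Steidl \cite{BS} developed a fixed point theory there for \emph{quasi} $\alpha$-firmly nonexpansive mappings, whose calculus requires common fixed points. They left open how to transfer the notion of an $\alpha$-firmly nonexpansive operator itself. Naldi and Savar\'e \cite{NS} proved narrow convergence of bounded orbits of nonexpansive mappings under the hypothesis of asymptotic regularity. Recently, Wasserstein proximal mappings were shown to be nonexpansive \cite{CCF}, so nonexpansive mappings of $\PP$ are plentiful. A theory close to the Hilbertian one exists for the special mappings that are induced by nonexpansive operators on random variables, see \cite{CSS} and in particular \cite{BDL}, where averaged operators of this kind are considered. These mappings send Dirac measures to Dirac measures, which already excludes the proximal mapping of the entropy.

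In this paper, we ask whether averaging makes an \emph{arbitrary} nonexpansive mapping $\TT$ of $\PP$ with a fixed point $\nu$ converge. There are two natural ways to average measures, and we answer the question for both.

The metric way is to move from $\mu_n$ a fraction $\alpha$ along a geodesic towards $\TT(\mu_n)$. Such a step can increase the distance to $\nu$, and to our knowledge it was not even known whether the residuals $r_n=W_2(\mu_n,\TT(\mu_n))$ tend to zero. We prove that the errors caused by curvature nearly telescope, and obtain
\[
W_2^2(\mu_n,\nu)+\alpha(1-\alpha)\,n\,r_n^2\le \Var(\nu)\log n+O(1)
\]
for every choice of the geodesics (Theorem \ref{th:rate}). The resulting rate $\sqrt{(\log n)/n}$ is the best dimension-free one (Theorem \ref{th:lower}), while bounded sequences retain the Hilbertian rate $n^{-1/2}$. The iterates converge narrowly if $\sum_n r_n/\sqrt n<\infty$. This condition is sharp: for every $d\ge2$, every $\alpha\in(0,1)$ and every regular rate which violates it, such as $r_n=O(1/(\sqrt n\log n))$, we construct iterations that oscillate and iterations that escape to infinity (Theorem \ref{th:div}). Thus the Krasnoselskii--Mann theorem fails along geodesics. For $d\ge3$ it fails even on the compact space of probability measures on a ball.

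The linear way is to form the mixture $(1-\alpha)\mu_n+\alpha\TT(\mu_n)$. Although $W_2$ does not come from a norm, we show that this iteration always converges narrowly to a fixed point (Theorem \ref{th:mix}). Mappings of the form $(1-\alpha)\Id+\alpha\TT$ therefore have the two properties for which $\alpha$-firmly nonexpansive operators are used: they can be composed freely, and their iterates converge.

Two ideas are borrowed from the linear theory. Prescribing an orbit and extending by Kirszbraun's theorem goes back to Genel and Lindenstrauss \cite{GL}, who disproved \emph{strong} convergence in Hilbert spaces in this way. Estimating the distance of consecutive iterates by random walks is due to Baillon and Bruck \cite{BB} and Cominetti, Soto and Vaisman \cite{CSV}.

The paper is organized as follows. Section \ref{sec:prelim} collects the required facts. Section \ref{sec:geo} contains the estimates for averaging along geodesics, and Section \ref{sec:sharp} the constructions which show their sharpness. Mixtures are treated in Section \ref{sec:mix} and applied to the cyclic proximal point algorithm in Section \ref{sec:cppa}.

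\section{Preliminaries}\label{sec:prelim}
For the following background we refer to \cite{AGS}. Let $\PP$ be the set of Borel probability measures on $\R^d$ with finite second moment, and $\Pi(\mu,\nu)$ the set of transport plans between $\mu$ and $\nu$. With
\[
W_2^2(\mu,\nu)\coloneqq\min_{\pi\in\Pi(\mu,\nu)}\int|x-y|^2\,d\pi(x,y),
\]
it is a complete, separable metric space. The set of minimizing plans is $\Pi_{opt}(\mu,\nu)$. The constant speed geodesics from $\mu$ to $\nu$ are the curves $t\mapsto\law((1-t)X+tY)$ with $\law(X,Y)\in\Pi_{opt}(\mu,\nu)$. We write $\|X\|=(\E|X|^2)^{1/2}$, and $\Var(\nu)=\int|x-\bar x|^2d\nu$, where $\bar x$ is the mean of $\nu$. Mixing optimal plans shows that
\begin{equation}\label{eq:joint}
W_2^2\Big(\sum_kp_k\mu_k,\sum_kp_k\nu_k\Big)\le\sum_kp_kW_2^2(\mu_k,\nu_k)
\end{equation}
for bounded sequences $(\mu_k)$, $(\nu_k)$ and weights $p_k\ge0$ with sum one.

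Narrow convergence means convergence of the integrals of all bounded continuous functions. Each bounded sequence in $\PP$ has a subsequence which converges narrowly to an element of $\PP$. We need the following form of Opial's property.

\begin{thm}[{\cite[Theorem 5.1]{NS}}]\label{th:opial}
If a bounded sequence $(\mu_n)$ in $\PP$ converges narrowly to $\mu$, then for all $\nu\in\PP$,
\[
W_2^2(\mu,\nu)+\liminf_{n\to\infty}W_2^2(\mu_n,\mu)\le\liminf_{n\to\infty}W_2^2(\mu_n,\nu).
\]
\end{thm}

A mapping between metric spaces is \emph{nonexpansive} if it is $1$-Lipschitz. The next lemma is Opial's classical argument, see \cite{Opial,NS}.

\begin{lemma}\label{l:opial}
Let $\TT:\PP\to\PP$ be nonexpansive and let $(\mu_n)$ be bounded with $W_2(\mu_n,\TT(\mu_n))\to0$. Then all narrow cluster points of $(\mu_n)$ lie in $\Fix\TT$. If, in addition, $W_2(\mu_n,\nu)$ converges for every $\nu\in\Fix\TT$, then $(\mu_n)$ converges narrowly.
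\end{lemma}

\begin{proof}
Along a subsequence with narrow limit $\mu$, we have
\[
\liminf W_2(\mu_n,\TT(\mu))=\liminf W_2(\TT(\mu_n),\TT(\mu))\le\liminf W_2(\mu_n,\mu),
\]
so $\TT(\mu)=\mu$ by Theorem \ref{th:opial}. Let $\mu,\mu'$ be cluster points, and let $l,l'$ be the limits of $W_2^2(\mu_n,\mu)$ and $W_2^2(\mu_n,\mu')$. Theorem \ref{th:opial} gives $W_2^2(\mu,\mu')\le\min\{l'-l,\,l-l'\}\le0$.
\end{proof}

The following extension lemma is a special case of a theorem of Lang and Schroeder \cite{LS}. We include a direct proof.

\begin{lemma}\label{l:ext}
Every nonexpansive mapping $f$ from a countable set $A\subset\PP$ into a Hilbert space has a nonexpansive extension to $\PP$.
\end{lemma}

\begin{proof}
Given $\mu\notin A$, glue optimal plans to obtain random variables $X$ and $Y_\nu$, $\nu\in A$, with $\law(X,Y_\nu)\in\Pi_{opt}(\mu,\nu)$. Since $\|Y_\nu-Y_{\nu'}\|\ge W_2(\nu,\nu')$, the map $Y_\nu\mapsto f(\nu)$ is nonexpansive on a subset of $L^2$. By Kirszbraun's theorem for Hilbert spaces \cite{Val}, it extends nonexpansively to $X$. As $\|X-Y_\nu\|=W_2(\mu,\nu)$, this extends $f$ to $\mu$. Repeat this along a dense sequence and pass to the closure.
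\end{proof}

Throughout the paper, $\alpha\in(0,1)$ is fixed and $\beta\coloneqq\alpha(1-\alpha)$.

\section{Averaging along geodesics}\label{sec:geo}
Let $\TT:\PP\to\PP$ be nonexpansive. We call $(\mu_n)_{n\ge0}$ a \emph{geodesic KM sequence} of $\TT$ if
\begin{equation}\label{eq:KM}
\mu_{n+1}=\law\big((1-\alpha)X+\alpha Y\big),\qquad \law(X,Y)=\pi_n\in\Pi_{opt}(\mu_n,\TT(\mu_n)).
\end{equation}
The optimal plans $\pi_n$ may be chosen arbitrarily. The \emph{residuals} are $r_n\coloneqq W_2(\mu_n,\TT(\mu_n))$.

The next lemma replaces Fej\'er monotonicity. Its idea is that, unless the residual drops, $\TT(\mu_{n+1})$ lies close to the straight continuation of the geodesic from $\mu_n$ to $\TT(\mu_n)$. Positive curvature is harmful for interpolation but helpful for extrapolation, and the two effects can be set against each other.

\begin{lemma}\label{l:lyap}
The residuals of a geodesic KM sequence are nonincreasing. Let $\nu\in\Fix\TT$, $\sigma\coloneqq\Var(\nu)^{1/2}$ and $e_n\coloneqq(r_n^2-r_{n+1}^2)^{1/2}$. Then there are real numbers $L_n$ with
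\begin{equation}\label{eq:lyap}
|L_n-W_2^2(\mu_n,\nu)|\le2\sigma r_n\qquad\text{and}\qquad L_{n+1}\le L_n-\beta r_n^2+2\sigma\sqrt\beta\,e_n .
\end{equation}
\end{lemma}

\begin{proof}
By gluing, choose $X,Y,Y'$ such that $\law(X,Y)=\pi_n$ and $\law(Y,Y')$ is optimal between $\TT(\mu_n)$ and $\TT(\mu_{n+1})$. Put $V=Y-X$ and $U=(Y'-Y)/\alpha$. Then $\|V\|=r_n$ and $\|U\|\le W_2(\mu_n,\mu_{n+1})/\alpha\le r_n$. Since $X+\alpha V$ has law $\mu_{n+1}$,
\begin{equation}\label{eq:UV}
r_{n+1}^2\le\|Y'-X-\alpha V\|^2=\|(1-\alpha)V+\alpha U\|^2\le r_n^2-\beta\|U-V\|^2 .
\end{equation}
This proves the first assertion.

Let $\bar x$ be the mean of $\nu$ and $\psi(\mu)\coloneqq\max_{\pi\in\Pi(\mu,\nu)}\int\langle x,z-\bar x\rangle\,d\pi(x,z)$, so that
\begin{equation}\label{eq:psi}
W_2^2(\mu,\nu)=\int|x-\bar x|^2d\mu+\sigma^2-2\psi(\mu).
\end{equation}
Let $S$ be a linear combination of $X,Y,Y'$. By gluing, $\psi(\law S)$ is the supremum of $\E\langle S,Z-\bar x\rangle$ over all couplings of the triple $(X,Y,Y')$ with a variable $Z$ of law $\nu$. Hence $S\mapsto\psi(\law S)$ is convex and $\sigma$-Lipschitz. In particular, $\Delta_n\coloneqq\psi(\TT(\mu_n))-\psi(\mu_n)$ satisfies $|\Delta_n|\le\sigma r_n$. The function $\varphi(t)\coloneqq\psi(\law(X+tV))$ is convex on $\R$, and
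\begin{gather*}
\varphi(0)=\psi(\mu_n),\qquad\varphi(\alpha)=\psi(\mu_{n+1}),\qquad\varphi(1)=\psi(\TT(\mu_n)),\\
\varphi(1+\alpha)\le\psi(\TT(\mu_{n+1}))+\sigma\alpha\|U-V\|.
\end{gather*}
With $\kappa\coloneqq(1-\alpha)\varphi(0)+\alpha\varphi(1)-\varphi(\alpha)$, identity \eqref{eq:psi} yields
\begin{align*}
W_2^2(\mu_{n+1},\nu)&=(1-\alpha)W_2^2(\mu_n,\nu)+\alpha W_2^2(\TT(\mu_n),\nu)-\beta r_n^2+2\kappa\\
&\le W_2^2(\mu_n,\nu)-\beta r_n^2+2\kappa .
\end{align*}
Since $1=\alpha\cdot\alpha+(1-\alpha)(1+\alpha)$, convexity gives $0\le\alpha\varphi(\alpha)+(1-\alpha)\varphi(1+\alpha)-\varphi(1)$. Adding this to $\kappa$, we get
\[
\kappa\le(1-\alpha)\big(\varphi(1+\alpha)-\varphi(\alpha)-\varphi(1)+\varphi(0)\big)\le(1-\alpha)(\Delta_{n+1}-\Delta_n)+\sigma\beta\|U-V\|.
\]
By \eqref{eq:UV}, the last term is at most $\sigma\sqrt\beta e_n$. Thus $L_n\coloneqq W_2^2(\mu_n,\nu)-2(1-\alpha)\Delta_n$ satisfies \eqref{eq:lyap}.
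\end{proof}

\begin{thm}\label{th:rate}
Let $\TT:\PP\to\PP$ be nonexpansive, $\nu\in\Fix\TT$ and $\sigma=\Var(\nu)^{1/2}$. Every geodesic KM sequence of $\TT$ has the following properties.
\begin{enumerate}[(i)]
\item For all $n\ge1$,
\[
W_2^2(\mu_n,\nu)+\beta nr_n^2\le W_2^2(\mu_0,\nu)+8\sigma W_2(\mu_0,\nu)+\sigma^2(1+\log n).
\]
\item If $R\coloneqq\sup_nW_2(\mu_n,\nu)<\infty$, then $\beta nr_n^2\le2(R+4\sigma)^2$, and all narrow cluster points of $(\mu_n)$ are fixed points.
\item If $\sum_{n\ge1}r_n/\sqrt n<\infty$, then $(\mu_n)$ is bounded and converges narrowly to a fixed point.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Insert $2\sigma\sqrt\beta e_k\le\beta(k+1)e_k^2+\sigma^2/(k+1)$ into \eqref{eq:lyap} to get
\[
L_{k+1}+\beta(k+1)r_{k+1}^2\le L_k+\beta kr_k^2+\frac{\sigma^2}{k+1}.
\]
Sum over $k<n$, and use the first part of \eqref{eq:lyap} with $r_n\le r_0\le2W_2(\mu_0,\nu)$.

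(ii) Here $-4\sigma R\le L_k\le R^2+4\sigma R$. Put $M_k=L_k+\frac\beta2kr_k^2$. The estimate $2\sigma\sqrt\beta e_k\le\frac\beta2(k+1)e_k^2+2\sigma^2/(k+1)$ gives
\[
M_{k+1}\le M_k-\frac\beta2r_k^2+\frac{2\sigma^2}{k+1}.
\]
If $\beta(k+1)r_k^2\ge4\sigma^2$, then $M_{k+1}\le M_k$. Otherwise, $r_{k+1}\le r_k$ implies $M_{k+1}\le L_{k+1}+2\sigma^2$. By induction, $M_n\le R^2+4\sigma R+2\sigma^2$. Hence $\beta nr_n^2\le2R^2+16\sigma R+4\sigma^2\le2(R+4\sigma)^2$, and Lemma \ref{l:opial} applies.

(iii) By the Cauchy--Schwarz inequality, $\sum_{2^j\le n<2^{j+1}}e_n\le2^{j/2}r_{2^j}$. The right-hand side is summable in $j$ by the condensation test. As $(L_n)$ is bounded below, \eqref{eq:lyap} shows that it converges. By (i), we have $r_n\to0$, so $W_2(\mu_n,\nu)$ converges too. This holds for every fixed point $\nu$, and Lemma \ref{l:opial} finishes the proof.
\end{proof}

\section{Divergence and sharpness}\label{sec:sharp}
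For a sequence $(y_n)$ in a vector space we write
\[
y_n^+\coloneqq y_n+\tfrac1\alpha(y_{n+1}-y_n),\qquad\text{so that}\qquad y_{n+1}=(1-\alpha)y_n+\alpha y_n^+ .
\]
We will prescribe the iterates, read off the required values of $\TT$ from this formula, and verify that they are compatible with nonexpansiveness. Let $d\ge2$ and identify $\CC$ with $\R^2\times\{0\}\subseteq\R^d$. All inner products are real.

\subsection{Pairs of particles}
Choose masses $m_j>0$, $j\ge1$, with sum one and centers $c_j\in\R^d$ such that
\begin{equation}\label{eq:sep}
\sum_jm_j|c_j|^2<\infty,\qquad|c_j-c_k|>4\max\{R_j,R_k\}\quad(j\ne k),\qquad\text{where } R_j\coloneqq\frac6{j\sqrt{m_j}}.
\end{equation}
Our standard choice is $m_j=15\cdot16^{-j}$ and $c_j=10R_j\in\CC$, for which $R_{j+1}\ge2R_j$.

For $d\ge3$, the $c_j$ and $R_j$ can also be chosen bounded. Take $m_j$ proportional to $j^{-6/5}$, so that $R_j$ is proportional to $j^{-2/5}$. Place the centers with $8^l\le j<8^{l+1}$ on a three-dimensional grid of mesh $5R_{8^l}$ with $2^{l+1}$ points per side. These cubes have side length $O(2^{-l/5})$, so they can be lined up in a bounded set with a gap of $5R_{8^l}$ after the $l$-th one.

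For $(y,z)\in\R^d\times\ell^2(\CC)$, let
\[
\Phi(y,z)\coloneqq\sum_j\frac{m_j}2\Big(\delta_{y+c_j+z_j/\sqrt{m_j}}+\delta_{y+c_j-z_j/\sqrt{m_j}}\Big)\in\PP .
\]
Coupling corresponding atoms shows that $\Phi$ is nonexpansive. It does not change if coordinates $z_j$ are replaced by $-z_j$. Put $Q\coloneqq\{z:|z_j|\le6/j\text{ for all }j\}$. We call $z,z'\in Q$ \emph{aligned} if for each $j$ either $\langle z_j,z_j'\rangle>0$ or $z_j=z_j'=0$.

\begin{lemma}\label{l:pairs}
For $z,z'\in Q$ and $y,y'\in\R^d$,
\[
W_2^2(\Phi(y,z),\Phi(y',z'))=|y-y'|^2+\sum_j\min\{|z_j-z_j'|^2,|z_j+z_j'|^2\}.
\]
If $z,z'$ are aligned, then the coupling of corresponding atoms is the only optimal plan.
\end{lemma}

\begin{proof}
All measures $\Phi(0,z)$ have the same mean, so the translations add $|y-y'|^2$ to the cost of every plan. Thus let $y=y'=0$. Both measures give mass $m_j$ to the closed ball $B_j$ with center $c_j$ and radius $R_j$. Hence any plan moves as much mass out of $B_j$ as into it. By \eqref{eq:sep}, mass leaving $B_j$ travels farther than $2R_j$, while it travels at most $2R_j$ if it is matched with the entering mass instead. So optimal plans move no mass between different balls. Within $B_j$, every plan is a convex combination of the two matchings, whose costs are $|z_j\mp z_j'|^2$.
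\end{proof}

\begin{lemma}\label{l:real}
Let $I=\mathbb N_0$ or $I=\{0,\dots,\bar n\}$. Let $(y_n,z_n)\in\R^d\times Q$ be a sequence such that, for $n\in I$, the points $z_n$ and $z_n^+$ lie in $Q$ and are aligned. Let $\hat z_n$ arise from $z_n^+$ by changing the signs of some coordinates. Take a further point $(y_\infty,z_\infty)\in\R^d\times Q$, and set $y_\infty^+=y_\infty$, $\hat z_\infty=z_\infty$ and $\mu_n=\Phi(y_n,z_n)$. Suppose that
\begin{equation}\label{eq:check}
|y_n^+-y_m^+|^2+|\hat z_n-\hat z_m|^2\le W_2^2(\mu_n,\mu_m)\qquad\text{for all } n<m\text{ in }I\cup\{\infty\}.
\end{equation}
Then there is a nonexpansive $\TT:\PP\to\PP$ with fixed point $\mu_\infty$ such that, for all $n\in I$, we have $\TT(\mu_n)=\Phi(y_n^+,z_n^+)$, the optimal plan between $\mu_n$ and $\TT(\mu_n)$ is unique, and \eqref{eq:KM} holds.
\end{lemma}

\begin{proof}
By \eqref{eq:check}, the map $f(\mu_n)\coloneqq(y_n^+,\hat z_n)$ is well defined and nonexpansive. Extend it by Lemma \ref{l:ext}, put $\TT=\Phi\circ f$, and apply Lemma \ref{l:pairs}.
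\end{proof}

\subsection{Two building blocks}
Call $|\im z|$ the height of a pair $\pm z$. Suppose that $z_n$ alternates between the two sides of the real axis and stays close to it. Then $z_n^+$ is higher than $z_n$, although the height of $z_n$ does not grow. In other words, $\TT$ lifts the pair in each step and the averaging undoes the lift. If the pair is high in the fixed point, then each lift brings $\TT(\mu_n)$ closer to the fixed point, and this leaves room to move another coordinate away from it. The next lemma makes this precise.

We call $(\eps_n)_{n\ge0}\subset(0,1]$ \emph{admissible} if $(1-\beta/2)\eps_n\le\eps_{n+1}\le\eps_n$ for all $n$ and $\sum_n\eps_n=\infty$. In this case $\eps_n/2\le\eps_n^+\le\eps_n$.

\begin{lemma}\label{l:stage}
Let $(\eps_n)$ be admissible, $N\in\mathbb N_0$, $p\ne p'$ real, $\Lambda\ge1$, $0<a\le\frac12$ and $0<h\le\alpha a/8$. Then there are an integer $N'>N$, a monotone sequence $u_N=p,\dots,u_{N'}=p'$, and real numbers $(s_n)_{n\ge0}$ with $s_n=0$ for $n\le N$ and $s_n=a$ for $n\ge N'$, such that the following holds. Put $x_n=(u_n,|s_n|)$ and $v_n=(u_n^+,|s_n^+|)-x_n$ for $N\le n<N'$.
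\begin{enumerate}[(a)]
\item The numbers $z_n=a\eps_n/4+\ii s_n$ satisfy $|z_n|,|z_n^+|\le2a$, $|s_n^+-s_n|\le\eps_n$ and $\langle z_n,z_n^+\rangle>0$ for all $n\ge0$.
\item We have $|v_n|\le3h\eps_n/\alpha\le3\eps_n/16$ for $N\le n<N'$, and $\langle v_n-v_m,x_m-x_n\rangle\ge-\eps_n^2/128$ for $N\le n<m<N'$.
\item If $N\le n<N'$ and $u\in\R$ satisfies $(u-u_n)\sgn(p'-p)\ge-\Lambda$, then
\[
\langle v_n,(u,a)-x_n\rangle\ge\gamma\coloneqq(\beta h\eps_{N'}/2)^2 .
\]
\item $\displaystyle\sum_{N\le n<N'}\eps_n\le\frac{4\Lambda|p'-p|}{\beta ha}+\frac a{\beta h}+2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M>N$ and then $N'>M$ be the smallest integers with
\[
S\coloneqq\sum_{N\le n<M}\eps_n\ge\frac{4\Lambda|p'-p|}{\beta ha},\qquad S'\coloneqq\sum_{M\le n<N'}\eps_n\ge\frac a{\beta h}.
\]
This gives (d). Since $h\le a/8$ and $a/(\beta h)\ge32$, the number $\omega\coloneqq(a-h\eps_M)/S'$ lies in $[\beta h/2,\beta h]$. Define
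\begin{align*}
u_{n+1}&=u_n+(p'-p)\eps_n/S,& s_{n+1}&=(-1)^{M-n-1}h\eps_{n+1}&&\text{for }N\le n<M,\\
u_{n+1}&=p',& s_{n+1}&=s_n+\omega\eps_n&&\text{for }M\le n<N'.
\end{align*}
Then $u_M=p'$, $s_M=h\eps_M$ and $s_{N'}=a$. Write $v_n=(g_n,\lambda_n)$, so $\lambda_n=|s_n^+|-|s_n|$. We have $|s_N^+|=h\eps_{N+1}/\alpha$, and the alternating signs give $|s_n^+|=h(\eps_{n+1}+(1-\alpha)\eps_n)/\alpha$ for $N<n<M$. By admissibility, it follows for $N\le n<M$ that
\begin{equation}\label{eq:stall}
|s_n|\le h\eps_n,\qquad(1-\alpha)h\eps_n\le\lambda_n\le|s_n^+|\le2h\eps_n/\alpha .
\end{equation}
For these $n$, we also have $|g_n|\le(1-\alpha)ha\eps_n/(4\Lambda)$. For $M\le n<N'$, we have $g_n=0$ and $\lambda_n=\omega\eps_n/\alpha\le(1-\alpha)h\eps_n$. All upper bounds in (a) and (b) follow.

The product of the real parts of $z_n$ and $z_n^+$ is at least $a^2\eps_n^2/32$. The product $s_ns_n^+$ is nonnegative unless $N<n<M$, and then it is at least $-2h^2\eps_n^2/\alpha>-a^2\eps_n^2/32$. This proves (a).

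Let $n<m$. Since $|g_n|$ is nonincreasing and $(u_n)$ is monotone, $(g_n-g_m)(u_m-u_n)\ge0$. Consider the remaining product $(\lambda_n-\lambda_m)(|s_m|-|s_n|)$. If $m<M$, its factors have modulus at most $2h\eps_n/\alpha$ and $h\eps_n$. If $n<M\le m$, the first factor lies in $[0,2h\eps_n/\alpha]$ and the second is at least $-h\eps_n$. If $M\le n$, both are nonnegative. As $2h^2/\alpha\le1/128$, we obtain (b).

For $n<M$, the inner product in (c) is at least $(1-\alpha)h\eps_n(a-h-a/4)\ge\gamma$. For $n\ge M$, it equals $\lambda_n(a-s_n)\ge\omega^2\eps_n^2\ge\gamma$.
\end{proof}

The alternation produces errors of order $\eps_n^2$ in \eqref{eq:check}. They will be absorbed by slowly rotating spirals. For $t\in(0,\pi)$, put
\[
\theta=\sin\tfrac t2,\qquad\zeta=\tfrac12(1+e^{\ii t}),\qquad q=1-\alpha+\alpha\zeta .
\]
Then $|1-\zeta|^2=1-|\zeta|^2=\theta^2$ and $1-\theta^2\le|q|^2\le1-\alpha\theta^2$. The sequence $w_n=q^n$ satisfies $w_n^+=\zeta q^n$.

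\begin{lemma}\label{l:spiral}
If $\theta\le\frac12$ and $0\le n<m$, then
\[
|q^n-q^m|^2-|\zeta q^n-\zeta q^m|^2\ge\frac{\alpha^2}{16}\,\theta^4(1-\theta^2)^n .
\]
\end{lemma}

\begin{proof}
The left-hand side is $\theta^2|q|^{2n}|1-q^k|^2$ with $k=m-n$, so it suffices to show $|1-q^k|\ge\alpha\theta/4$. Since $\im q=\alpha\theta\sqrt{1-\theta^2}$, the argument $\phi\in(0,\pi/2)$ of $q$ satisfies $\alpha\theta/2\le\sin\phi\le\alpha\theta$. If $k\phi\le\pi/2$, then $|1-q^k|\ge\sin k\phi\ge\alpha\theta/2$. Otherwise, $k>\pi/(2\phi)\ge1/\sin\phi\ge1/(\alpha\theta)$, and thus $|1-q^k|\ge1-e^{-k\alpha\theta^2/2}\ge1-e^{-\theta/2}\ge\theta/4$.
\end{proof}

\subsection{Failure of the Krasnoselskii--Mann theorem}
A \emph{gauge} is a nonincreasing function $\ell:[1,\infty)\to(0,\infty)$ such that $\sqrt t\,\ell(t)$ is nondecreasing. An example is $\ell(t)=1/(2+\log t)$.

\begin{thm}\label{th:div}
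Let $d\ge2$, $\alpha\in(0,1)$, and let $\ell$ be a gauge with $\int_1^\infty\ell(t)\,dt/t=\infty$. For each of the two properties below, there are a nonexpansive $\TT:\PP\to\PP$ with $\Fix\TT\ne\emptyset$ and a geodesic KM sequence of $\TT$ with this property, such that all optimal plans in \eqref{eq:KM} are unique and $r_n=O(\ell(n)/\sqrt n)$.
\begin{enumerate}[(i)]
\item The sequence is bounded, and two subsequences converge in $W_2$ to different limits.
\item We have $\mu_n(B)\to0$ for every ball $B\subset\R^d$.
\end{enumerate}
If $d\ge3$, then in (i) all $\mu_n$ and all values of $\TT$ can be supported in one ball.
\end{thm}

\begin{proof}
\emph{Step 1: the spirals.} Replace $\ell$ by the gauge $\min\{\ell(t),1/(2+\log t)\}$. The integral still diverges. Indeed, otherwise monotonicity would make this minimum $o(1/\log t)$, so it would eventually equal the original $\ell$.

For $j\ge1$, let $\rho_j=\ell(4^j)\le1/j$, and let $\zeta_j,q_j$ belong to $\theta=2^{-j}$. Put $w_n=(\rho_jq_j^n)_j\in\ell^2(\CC)$ and $w_\infty=w_\infty^+=0$. Then $w_n\to0$ and $w_n^+\to0$. Define
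\[
\eps_n\coloneqq\frac\alpha6\cdot\frac{\ell(8(n+K))}{8(n+K)} .
\]
Since $\eps_{n+1}/\eps_n\ge(K/(K+1))^{3/2}$, this sequence is admissible for a large $K\ge1$. We claim that
\begin{equation}\label{eq:slack}
|w_n^+-w_m^+|^2\le|w_n-w_m|^2-\eps_n^2\qquad(n<m\le\infty).
\end{equation}
No coordinate difference increases, as $|\zeta_j|\le1$. Choose $j$ with $2(n+1)\le4^j<8(n+1)$. Then $(1-4^{-j})^n\ge\frac12$, so by Lemma \ref{l:spiral} the squared $j$-th coordinate difference decreases by at least $\frac{\alpha^2}{32}(\ell(4^j)/4^j)^2\ge\eps_n^2$. The case $m=\infty$ follows by passing to the limit.

\emph{Step 2: the stages.} For (i), let $(p_k)_{k\ge0}=(0,1,0,1,\dots)$. For (ii), let $p_k=k$. Starting from $N_1=0$, apply Lemma \ref{l:stage} successively for $k=1,2,\dots$ with
\[
N=N_k,\quad p=p_{k-1},\quad p'=p_k,\quad\Lambda=k,\quad a=2^{-k},\quad h=h_k .
\]
Denote the resulting $N'$, $\gamma$ and $s_n$ by $N_{k+1}$, $\gamma_k$ and $s_{n,k}$. Here $h_k\le\alpha2^{-k}/8$ is chosen so small that
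\begin{equation}\label{eq:hk}
3(k+1)h_k/\alpha\le\gamma_{k'}\qquad\text{for all }k'<k.
\end{equation}
This defines $u_n$ for all $n\ge0$. In $\R\times\ell^2$, put
\[
x_n=\big(u_n,(|s_{n,k}|)_k\big),\qquad v_n=\big(u_n^+,(|s_{n,k}^+|)_k\big)-x_n,\qquad x_\infty=\big(0,(2^{-k})_k\big),\qquad v_\infty=0 .
\]
If $n$ belongs to stage $k$, that is, $N_k\le n<N_{k+1}$, then only the $u$-component and the $k$-th component of $v_n$ can be nonzero. We show that
\begin{equation}\label{eq:mono}
\langle v_n-v_m,x_m-x_n\rangle\ge-\eps_n^2/128\qquad(n<m\le\infty).
\end{equation}
Let $n$ belong to stage $k$. If $m$ does too, this is Lemma \ref{l:stage}(b). Otherwise, the $k$-th height in $x_m$ is $2^{-k}$. With $u_\infty=0$, we also have $(u_m-u_n)\sgn(p_k-p_{k-1})\ge-k$ for both choices of $(p_k)$. So $\langle v_n,x_m-x_n\rangle\ge\gamma_k$ by Lemma \ref{l:stage}(c), which settles $m=\infty$. If $m$ belongs to a stage $l>k$, then $|x_m-x_n|\le l+1$, and \eqref{eq:hk} gives $|\langle v_m,x_m-x_n\rangle|\le\gamma_k$. This proves \eqref{eq:mono}. Since $|v_n-v_m|\le3\eps_n/8$, we conclude that
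\begin{equation}\label{eq:slow}
|x_n+v_n-x_m-v_m|^2\le|x_n-x_m|^2+\eps_n^2/4\qquad(n<m\le\infty).
\end{equation}

\emph{Step 3: the mapping.} Let $y_n=(u_n,0,\dots,0)\in\R^d$ and $y_\infty=0$. Define $z_n$ and $z_\infty$ by
\[
z_{n,2j-1}=2\rho_j+\rho_jq_j^n,\quad z_{n,2k}=2^{-k}\eps_n/4+\ii s_{n,k},\qquad z_{\infty,2j-1}=2\rho_j,\quad z_{\infty,2k}=\ii2^{-k}.
\]
The coordinates with index $2j-1$ of $z_n$, $z_n^+$ and $z_\infty$ lie in the disk with center $2\rho_j$ and radius $\rho_j$. Any two points of this disk have a positive inner product. Together with Lemma \ref{l:stage}(a), this shows that $z_n,z_n^+,z_\infty\in Q$ and that $z_n,z_n^+$ are aligned. Moreover, $|z\pm z'|\ge\big||\im z|-|\im z'|\big|$ for $z,z'\in\CC$. Hence Lemma \ref{l:pairs} gives, for $\mu_n=\Phi(y_n,z_n)$,
\[
W_2^2(\mu_n,\mu_m)\ge|x_n-x_m|^2+|w_n-w_m|^2\qquad(n<m\le\infty).
\]
Obtain $\hat z_n$ from $z_n^+$ by changing the signs of those even coordinates whose imaginary part is negative. The real parts of the even coordinates of $\hat z_n$ form a vector of norm at most $\eps_n/4$, and they vanish for $n=\infty$. Therefore,
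\[
|y_n^+-y_m^+|^2+|\hat z_n-\hat z_m|^2\le|x_n+v_n-x_m-v_m|^2+|w_n^+-w_m^+|^2+\eps_n^2/4 .
\]
Now \eqref{eq:slack} and \eqref{eq:slow} imply \eqref{eq:check}. Lemma \ref{l:real} provides a nonexpansive $\TT$ with a fixed point for which $(\mu_n)$ is a geodesic KM sequence with unique optimal plans.

\emph{Step 4: the asymptotics.} By Lemma \ref{l:stage}, $r_n^2=|w_n^+-w_n|^2+O(\eps_n^2)$, where $\eps_n\le\ell(n)/n$ for $n\ge1$. Put $\tau_j=n4^{-j}$. As $\ell$ is a gauge, $\rho_j^2\le\ell(n)^2\max\{1,\tau_j\}$. Thus
\[
|w_n^+-w_n|^2=\sum_j\rho_j^24^{-j}|q_j|^{2n}\le\frac{\ell(n)^2}n\sum_j(\tau_j+\tau_j^2)e^{-\alpha\tau_j}=O\Big(\frac{\ell(n)^2}n\Big).
\]
Further, $z_n\to z_\infty$ coordinatewise in $Q$, and hence in $\ell^2(\CC)$. So $W_2(\mu_n,\Phi(y_n,z_\infty))\to0$, and $\Phi(y_n,z_\infty)$ is the translate of $\mu_\infty$ by $y_n$. For the first choice of $(p_k)$, the sequence $(u_n)$ stays in $[0,1]$ and visits both endpoints infinitely often, which gives (i). For the second choice, $u_n\to\infty$, which gives (ii).

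Finally, let $d\ge3$ in case (i), and use bounded $c_j$ and $R_j$. Then $\mu_\infty$ and all $\mu_n$, $\TT(\mu_n)$ are supported in one closed ball. Compose $\TT$ with the push-forward by the projection onto this ball, which is nonexpansive.
\end{proof}

Theorems \ref{th:rate}(iii) and \ref{th:div} combine to the following criterion.

\begin{corollary}\label{c:threshold}
Let $d\ge2$, $\alpha\in(0,1)$, and let $\ell$ be a gauge. The following are equivalent.
\begin{enumerate}[(i)]
\item For every nonexpansive $\TT:\PP\to\PP$ with a fixed point, every geodesic KM sequence with $r_n=O(\ell(n)/\sqrt n)$ converges narrowly.
\item $\int_1^\infty\ell(t)\,dt/t<\infty$.
\end{enumerate}
\end{corollary}

\subsection{The worst-case rate}
If $W_2(\mu_0,\nu)\le1$ and $\Var(\nu)\le1$, then Theorem \ref{th:rate}(i) gives $r_n^2\le(10+\log n)/(\beta n)$ in every dimension. We show that this order is attained when the dimension is allowed to grow.

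\begin{thm}\label{th:lower}
For every $\alpha\in(0,1)$, there is $c>0$ with the following property. For all sufficiently large $n$, there are a nonexpansive self-mapping $\TT$ of $\mathcal P_2(\R^{n+3})$, a fixed point $\nu$ and a geodesic KM sequence with
\[
W_2(\mu_0,\nu)\le1,\qquad\Var(\nu)\le1\qquad\text{and}\qquad r_n^2\ge c\,\frac{\log n}n .
\]
\end{thm}

\begin{proof}
All constants below depend only on $\alpha$.

\emph{Step 1: a continuum of spirals.} Regard $\zeta$ and $q$ as functions of $t$. We work in the $L^2$ space of complex functions on $(0,\pi)$ with the measure $\cot(t/2)\,dt=2\,d\theta/\theta$. For $\eta\in(0,1]$ and $K=2/\beta$, put
\[
w_k=\eta(q^k-1),\qquad\text{so that}\quad w_k^+=\eta(\zeta q^k-1),\qquad\text{and}\qquad\eps_k=\frac{\eta\alpha}{32(k+K)} .
\]
The $w_k$ are square integrable since $|q^k-1|\le k\theta$, and $(\eps_k)$ is admissible. For $\theta^2\le1/(4(k+1))$, we have $(1-\theta^2)^k\ge\frac34$. Integrating Lemma \ref{l:spiral} over this range gives
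\begin{equation}\label{eq:slack2}
|w_k-w_m|^2-|w_k^+-w_m^+|^2\ge\frac{3\eta^2\alpha^2}{2048(k+1)^2}\ge\eps_k^2\qquad(k<m<\infty).
\end{equation}
Next, use $|\zeta|\le1$, $(1-\zeta)\cot(t/2)=-\ii\zeta$ and $\ii\alpha(k+1)\zeta q^k=(1+e^{-\ii t})\frac d{dt}q^{k+1}$. An integration by parts yields
\begin{equation}\label{eq:growth}
|w_k^+|^2-|w_k|^2\le2\eta^2\Big|\int_0^\pi\zeta q^k\,dt\Big|\le\frac{2(2+\pi)\eta^2}{\alpha(k+1)} .
\end{equation}
Let $h=\alpha/16$. Fix $\eta$ so small that
\begin{equation}\label{eq:eta}
\frac{2(2+\pi)\eta^2}{\alpha(k+1)}+\frac{\eps_k^2}2\le\frac{(1-\alpha)h\eps_k}2\qquad\text{for all }k\ge0 .
\end{equation}
This is possible because the left-hand side is $O(\eta^2/(k+1))$.

\emph{Step 2: moving out and rotating.} For $R\ge1$, apply Lemma \ref{l:stage} with $N=0$, $p=0$, $p'=R$, $\Lambda=2R$ and $a=\frac12$. By part (d), there is a constant $C$ with $N'+K\le Ke^{CR^2}$. Choose $R^2=(\log n)/(8C)$ and $\vartheta=n^{-1/2}$. Then $N'+K\le Kn^{1/8}$, so $\eps_{N'}$ and $\gamma$ are bounded below by positive multiples of $n^{-1/8}$ and $n^{-1/4}$. Hence, for large $n$,
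\begin{equation}\label{eq:large}
R\ge1,\qquad N'\le n,\qquad\vartheta R\le3\eps_{N'}/16,\qquad\vartheta R(2R+1)\le\gamma .
\end{equation}
For $k\ge N'$, continue with $u_k=R(1-\alpha+\alpha e^{\ii\vartheta})^{k-N'}\in\CC$. Then $u_k^+=e^{\ii\vartheta}u_k$ and $|u_k|\le R$. In $\CC\times\R$, put $x_k=(u_k,|s_k|)$, $v_k=(u_k^+,|s_k^+|)-x_k$, $x_\infty=(0,\frac12)$ and $v_\infty=0$. Again,
\begin{equation}\label{eq:slow2}
|x_k+v_k-x_m-v_m|^2\le|x_k-x_m|^2+\eps_k^2/4\qquad(k<m\le\infty).
\end{equation}
For $k\ge N'$, this holds because rotations are isometries. For $m<N'$, it follows from Lemma \ref{l:stage}(b). For $k<N'\le m\le\infty$, Lemma \ref{l:stage}(c) with $u=\re u_m$ and $u_\infty=0$ gives $\langle v_k,x_m-x_k\rangle\ge\gamma$. Since $|v_m|\le\vartheta R$, we obtain from \eqref{eq:large} that $\langle v_k-v_m,x_m-x_k\rangle\ge0$ and $|v_k-v_m|\le3\eps_k/8$, which suffices.

\emph{Step 3: the mapping.} Embed the real span of $w_1,\dots,w_{n+1}$ isometrically into $\R^{n+1}$. For $k\le n+1$, let $y_k=(u_k,w_k)\in\R^{n+3}$ and
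\[
z_k=\big(\eps_k/8+\ii s_k,\ \eps_k/8+\ii(-1)^kh\eps_k,\ 0,0,\dots\big).
\]
Put $y_\infty=0$ and $z_\infty=(\ii/2,\ii/2,0,\dots)$, and use the standard masses and centers. The second pair alternates forever. Its imaginary part obeys \eqref{eq:stall}, so $z_k,z_k^+\in Q$ are aligned as in Lemma \ref{l:stage}(a). Choose $\hat z_k$ with nonnegative imaginary parts.

To verify \eqref{eq:check} for $k<m$ in $\{0,\dots,n,\infty\}$, bound $W_2^2(\mu_k,\mu_m)$ from below by $|y_k-y_m|^2$ plus the squared differences of the heights. We compare the left-hand side of \eqref{eq:check} with this bound. The real parts of the pairs and \eqref{eq:slow2} contribute an excess of at most $\eps_k^2/2$. It remains to account for $w$ and the height of the second pair.

If $m<\infty$, the second heights of $\hat z_k$ and $\hat z_m$ lie in $[0,\eps_k/8]$ and contribute at most $\eps_k^2/64$. The total excess is absorbed by \eqref{eq:slack2}. If $m=\infty$, let $b$ and $b'$ be the second heights of $z_k$ and $\hat z_k$. By \eqref{eq:stall}, $b+(1-\alpha)h\eps_k\le b'\le\frac18$, and so
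\[
(\tfrac12-b')^2-(\tfrac12-b)^2=-(b'-b)(1-b-b')\le-(1-\alpha)h\eps_k/2 .
\]
By \eqref{eq:eta}, this absorbs both the excess and \eqref{eq:growth}. Thus Lemma \ref{l:real} provides $\TT$ with the fixed point $\nu=\mu_\infty$. We continue the sequence arbitrarily according to \eqref{eq:KM}.

Finally, $|u_n|^2\ge R^2(1-\beta\vartheta^2)^n\ge\frac34R^2$, and therefore
\[
r_n^2\ge|u_n^+-u_n|^2\ge\tfrac34R^2|1-e^{\ii\vartheta}|^2\ge\frac{\log n}{16Cn}.
\]
Both $W_2(\mu_0,\nu)$ and $\Var(\nu)$ are bounded by absolute constants. A fixed dilation of $\R^{n+3}$ makes them at most one.
\end{proof}

\section{Averaging by mixtures}\label{sec:mix}
We call $\mathscr S:\PP\to\PP$ \emph{$\alpha$-averaged} if there is a nonexpansive $\TT:\PP\to\PP$ with
\[
\mathscr S(\mu)=(1-\alpha)\mu+\alpha\TT(\mu)\qquad\text{for all }\mu\in\PP,
\]
where the right-hand side is a sum of measures. Then $\Fix\mathscr S=\Fix\TT$, and $\mathscr S$ is nonexpansive by \eqref{eq:joint}. However, $\mathscr S$ need not be quasi $\alpha'$-firmly nonexpansive in the sense of \cite{BS} for any $\alpha'$. If $\TT$ is the push-forward by a rotation, then $\mathscr S$ preserves the distance to the fixed point $\delta_0$. So asymptotic regularity cannot be derived from a decrease of distances. Instead, we adapt the random walk method of \cite{BB,CSV} to the squared distance $W_2^2$.

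\begin{lemma}\label{l:walk}
Let $\TT$ be nonexpansive and $\mu_{n+1}=(1-\alpha)\mu_n+\alpha\TT(\mu_n)$. If all $\mu_n$ and $\TT(\mu_n)$ lie in a set of diameter at most $D$, then
\[
W_2(\mu_n,\TT(\mu_n))\le\frac{3D}\alpha\,\big(\beta(n+1)\big)^{-1/4}.
\]
\end{lemma}

\begin{proof}
Put $\varrho_j=\TT(\mu_j)$ for $j\ge0$, $\varrho_j=\mu_0$ for $j<0$, and $g_k=\alpha(1-\alpha)^{k-1}$ for $k\ge1$. By induction, $\mu_j=\sum_{k\ge1}g_k\varrho_{j-k}$ for $j\ge0$. For integers $i,j$, let $c(i,j)=W_2^2(\mu_i,\mu_j)$ if $i,j\ge0$, and $c(i,j)=D^2$ otherwise. Then $W_2^2(\varrho_i,\varrho_j)\le c(i,j)$. Hence \eqref{eq:joint} shows that
\begin{equation}\label{eq:sub}
c(i,j)\le\E\,c(i-G,j-G')
\end{equation}
for $i,j\ge0$ and any pair of random variables $G,G'$ which both have law $(g_k)$. If $\min\{i,j\}<0$, then \eqref{eq:sub} is trivial.

We use the Mineka coupling \cite{Lin}: give probability $g_{k+1}/2$ to each of the pairs $(k,k+1)$ and $(k+1,k)$, $k\ge1$, and put the remaining mass on the diagonal. Then $G-G'$ takes each of the values $\pm1$ with probability $(1-\alpha)/2$, and is zero otherwise. Starting from $(A_0,B_0)=(n,n+1)$, subtract independent copies of $(G,G')$ to get $(A_l,B_l)_{l\ge0}$. By \eqref{eq:sub}, $c(A_l,B_l)$ is a bounded submartingale.

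Let $L=\lceil\sqrt{\beta(n+1)}\,\rceil$, and let $\tau$ be the first time at which the lazy symmetric walk $B_l-A_l$ is in $\{0,L\}$. The gambler's ruin formulas give $\mathbb P(B_\tau-A_\tau=L)=1/L$ and $\E\tau=(L-1)/(1-\alpha)$. By Wald's identity, $\E(n-A_\tau)=(L-1)/\beta$, so $\mathbb P(A_\tau<0)\le(L-1)/(\beta(n+1))$. Outside these two events, $c(A_\tau,B_\tau)=0$. Optional stopping yields
\[
W_2^2(\mu_n,\mu_{n+1})\le D^2\Big(\frac1L+\frac{L-1}{\beta(n+1)}\Big)\le\frac{2D^2}{\sqrt{\beta(n+1)}} .
\]
Finally, the triangle inequality and \eqref{eq:joint} give
\[
W_2(\mu_n,\TT(\mu_n))\le W_2(\mu_n,\mu_{n+1})+\sqrt{1-\alpha}\;W_2(\mu_n,\TT(\mu_n)),
\]
and $1-\sqrt{1-\alpha}\ge\alpha/2$.
\end{proof}

\begin{thm}\label{th:mix}
A nonexpansive mapping $\TT:\PP\to\PP$ has a fixed point if and only if it has a bounded orbit. In this case, for every $\mu_0\in\PP$, the iterates $\mu_{n+1}=(1-\alpha)\mu_n+\alpha\TT(\mu_n)$ converge narrowly to a fixed point of $\TT$. Moreover, for every $\nu\in\Fix\TT$, the sequence $W_2(\mu_n,\nu)$ is nonincreasing and
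\[
W_2(\mu_n,\TT(\mu_n))\le\frac6\alpha\,W_2(\mu_0,\nu)\,\big(\beta(n+1)\big)^{-1/4}.
\]
\end{thm}

\begin{proof}
A fixed point is a bounded orbit. Conversely, let $(\TT^k(\bar\mu))_k$ be bounded. For large $R$, the set
\[
\big\{\mu\in\PP:\limsup_{k\to\infty}W_2(\mu,\TT^k(\bar\mu))\le R\big\}
\]
is nonempty, bounded and invariant under $\TT$. By \eqref{eq:joint}, it is closed under finite mixtures. Start the iteration in this set. Lemmas \ref{l:walk} and \ref{l:opial} then produce a fixed point.

Now let $\mu_0$ be arbitrary and $\nu\in\Fix\TT$. Since $(1-\alpha)\Id+\alpha\TT$ is nonexpansive and fixes $\nu$, the distances $W_2(\mu_n,\nu)$ are nonincreasing. So Lemma \ref{l:walk} applies with $D=2W_2(\mu_0,\nu)$, and Lemma \ref{l:opial} gives the convergence.
\end{proof}

\begin{remark}
The exponent $1/4$ cannot be improved uniformly in $d$. Let $\TT$ be the push-forward by the cyclic shift of the coordinates of $\R^{n+2}$, let $\nu=\delta_0$, and let $\mu_0$ be the Dirac measure at a standard basis vector. Then $\mu_n$ is a binomial distribution on the basis vectors, and $W_2^2(\mu_n,\TT(\mu_n))=2\max_k\binom nk\alpha^k(1-\alpha)^{n-k}$ has order $n^{-1/2}$.
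\end{remark}

\begin{corollary}\label{c:comp}
Let $\mathscr S_i$ be $\alpha_i$-averaged for $i=1,\dots,N$. Then $\mathscr S=\mathscr S_N\circ\dots\circ\mathscr S_1$ is $\alpha$-averaged with $1-\alpha=\prod_i(1-\alpha_i)$. If $\mathscr S$ has one bounded orbit, then each of its orbits converges narrowly to a fixed point of $\mathscr S$.
\end{corollary}

\begin{proof}
With $\mathscr S_i=(1-\alpha_i)\Id+\alpha_i\TT_i$, we have
\[
\mathscr S_2\circ\mathscr S_1=(1-\alpha_1)(1-\alpha_2)\Id+\alpha_1(1-\alpha_2)\TT_1+\alpha_2\,\TT_2\circ\mathscr S_1 .
\]
Mixtures of nonexpansive mappings are nonexpansive by \eqref{eq:joint}. Now use induction and Theorem \ref{th:mix}.
\end{proof}

\section{Cyclic proximal point algorithm}\label{sec:cppa}
Let $\mathscr F_1,\dots,\mathscr F_N:\PP\to(-\infty,+\infty]$ be proper, lower semicontinuous and convex along generalized geodesics with arbitrary base in $\PP$, see \cite[Definition 2.6]{CCF}. For such functions and $\tau_i>0$, the proximal mappings
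\[
\mathscr J_i(\mu)\coloneqq\argmin_{\nu\in\PP}\Big\{\mathscr F_i(\nu)+\frac1{2\tau_i}W_2^2(\mu,\nu)\Big\}
\]
are well defined and nonexpansive on $\PP$ by \cite[Corollary 3.10]{CCF}. One sweep of the cyclic proximal point algorithm is $\mathscr J\coloneqq\mathscr J_N\circ\dots\circ\mathscr J_1$. The convergence theorem for constant step sizes in \cite{BS} requires a common minimizer of the $\mathscr F_i$. After averaging, this assumption can be dropped.

\begin{corollary}
Suppose that $\mathscr J$ has a bounded orbit, which is the case, for instance, if some $\mathscr F_i$ has a bounded effective domain. Then $\Fix\mathscr J\ne\emptyset$, and for all $\alpha\in(0,1)$ and $\mu_0\in\PP$, the iterates
\[
\mu_{n+1}=(1-\alpha)\mu_n+\alpha\mathscr J(\mu_n)
\]
converge narrowly to a fixed point of $\mathscr J$. Moreover, every geodesic KM sequence of $\mathscr J$ has residuals $O(\sqrt{(\log n)/n})$.
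\end{corollary}

\begin{proof}
Apply Theorems \ref{th:mix} and \ref{th:rate} to the nonexpansive mapping $\mathscr J$.
\end{proof}

As in Hilbert spaces, the limit determines a cycle of the proximal mappings, and in general it does not minimize $\sum_i\mathscr F_i$.

\end{document}
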